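\documentclass[11pt]{article}

\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newlist{parts}{enumerate}{1}
\setlist[parts]{wide=0pt,label={\upshape(\roman*)}}

\newcommand{\df}{\mathit{df}}
\newcommand{\rB}{\boldsymbol{B}}
\newcommand{\rC}{\boldsymbol{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\act}{\sigma_{y,\mathit{active}}^2}

\begin{document}

\title{\textbf{A short proof of the pivot effect in balanced ANOVA models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

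\hrule\medskip
\begin{small}
\noindent\textbf{Abstract:}\quad
Spangl, Kaiblinger, Ruckdeschel and Rasch showed that the exact $F$-test for a
fixed factor in a balanced ANOVA model reaches a required power with the fewest
observations when a single parameter, the pivot, is increased and all others stay
minimal. We give a short, self-contained proof that treats all their models at once.
The idea is to follow the sum of the two degrees of freedom. The necessary comparison
of powers then reduces to a product of independent beta variables.
We also derive the noncentrality parameter and its sharp lower bound directly,
without tables of expected mean squares.

\medskip
\noindent\textbf{Keywords:}\quad
ANOVA. $F$-test. Beta distribution. Power. Minimal sample size.

\medskip
\noindent\textbf{MSC\,2020:}\quad 62K05; 62J10.
\end{small}
\medskip\hrule

\section{Introduction}

Let $A$ be a fixed factor in a balanced ANOVA model, and let $H_0$ be the hypothesis
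that its effects vanish. We use the notation of \citet{SKRR}.
Thus $\times$ means crossing, $A\succ B$ means that $B$ is nested in $A$,
and bold letters are random factors. The letters $U,V$ are reserved for factors in
which $A$ is nested. The factors $A,B,C,U,V$ have $a,b,c,u,v\ge2$ levels,
and there are $n\ge2$ replicates. Those of $b,c,u,v,n$ that occur in the model are
its \emph{parameters}. Their product $N$ is the \emph{size},
so the experiment has $aN$ observations.

The main structural theorem of \citet[Theorem~2.7]{SKRR} is the pivot effect.
It rests on their Theorems~2.1 and~2.4, and we prove all three.

\begin{itemize}
\item
One pair of projections gives the degrees of freedom (d.f.) and the noncentrality
parameter for every model (Theorem~\ref{thm:law}).
\item
One application of the Cauchy--Schwarz inequality gives the least favorable case
(Theorem~\ref{thm:bound}).
\item
One comparison of beta variables gives the pivot effect (Theorem~\ref{thm:pivot}).
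It replaces the three monotonicity theorems quoted in the original proof,
and it also shows that the optimal design is unique.
\end{itemize}

Section~\ref{sec:main} contains the statements and their relation to earlier work.
Section~\ref{sec:integer} comments on integer parameters.
All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

We first spell out the usual model assumptions. Regard the replicates as a random
factor nested in all other factors. A \emph{term} is a set $\tau$ of factors that
contains, with each member, all factors in which that member is nested.
A member of $\tau$ is \emph{live} if no other member is nested in it.
The array $y$ of observations is a sum of effects, one for each term,
and an effect depends only on the levels of the factors in its term.
The empty term gives the general mean, and the full term gives the error,
with variance $\sigma^2$. We assume:
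\begin{enumerate}[label=(M\arabic*)]
\item\label{M1}
Each effect sums to zero over the levels of each of its fixed live factors.
\item\label{M2}
If $\tau$ has a random live factor, its effect arises from an array of independent
$\mathcal N(0,\sigma_\tau^2)$ variables by centering over the fixed live factors.
These arrays are independent. All other effects are nonrandom.
\end{enumerate}
This is the restricted mixed model. It is the convention behind the formulas of
\citet{SKRR}, as their Example~2.6(i) shows.
The total variance $\sigma_y^2$ is the sum of all $\sigma_\tau^2$.

\subsection{The noncentrality parameter}

Let $\cG$ be the set of factors in which $A$ is nested.
The models of \citet{SKRR} are listed in Table~\ref{tab:models},
and our formula uses just one property that they share:
\begin{quote}
Among the random factors outside $\cG$, replicates included,
there is one in which all the others are nested.
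\end{quote}
Call this factor $K$. Its number of levels $p$ is the \emph{pivot} parameter.
Let $\cH$ be the set of factors outside $\cG\cup\{A\}$ in which $K$ is nested,
and let $\cL$ be the set of factors outside $\cG\cup\cH\cup\{A,K\}$.
Write $G,H,L$ for the products of the numbers of levels in $\cG,\cH,\cL$,
an empty product being $1$. Then
\begin{equation*}
N=GHLp .
\end{equation*}
Put $a'=a$ if $K$ is nested in $A$ (the \emph{nested case}),
and $a'=a-1$ otherwise (the \emph{crossed case}).

The effects of $A$ are those of the term $\tau_A=\cG\cup\{A\}$. We write them as
$\alpha_{i(g)}$, where $i$ is the level of $A$ and $g$ is the level combination
of $\cG$. The test statistic $F_A$ is the mean square of $\tau_A$ divided by the mean
square of the smallest term containing $A$ and $K$.
Call a term \emph{active} if it contains $A$ and $K$ and has no fixed live factor
except possibly $A$. Let $L_\tau$ be the product of the numbers of levels in
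$\tau\cap\cL$, and put
\begin{equation}\label{eq:RST}
R=Hp,\qquad
S=\sum_{g,i}\alpha_{i(g)}^2,\qquad
T=\sum_{\tau\text{ active}}\frac{\sigma_\tau^2}{L_\tau}.
\end{equation}
We assume $T>0$, which holds whenever $\sigma^2>0$.

\begin{theorem}\label{thm:law}
The statistic $F_A$ is $F$-distributed with d.f.\ and noncentrality parameter
\begin{equation}\label{eq:law}
\df_1=G(a-1),\qquad \df_2=GHa'(p-1),\qquad \lambda=RS/T .
\end{equation}
In particular, the distribution is central under $H_0$.
\end{theorem}

See Appendix~\ref{sec:proofs} for the proof.
Table~\ref{tab:models} translates \eqref{eq:law} into Table~1 of \citet{SKRR}.

\begin{table}[!htbp]
\caption{The 39 models of \citet{SKRR}. Each of $U,V$ may be fixed or random.
The subscripts of a variance component list the factors of its term,
whether crossed or nested.}
\label{tab:models}
\centering\small\medskip
\renewcommand{\arraystretch}{1.25}
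\begin{tabular}{|l|l|cccc|l|}
\hline
Nested case, $a'=a$ & Crossed case, $a'=a-1$ & $p$ & $G$ & $H$ & $L$ & $T$\\
\hline\hline
$A$ & & $n$ & $1$ & $1$ & $1$ & $\sigma^2$\\ \hline
$A\times B$,\ \ $A\succ B$ & & $n$ & $1$ & $b$ & $1$ & $\sigma^2$\\ \hline
$A\times B\times C$,\ \ $A\succ B\succ C$, & & $n$ & $1$ & $bc$ & $1$ & $\sigma^2$\\
$(A\times B)\succ C$,\ \ $(A\succ B)\times C$, & & & & & &\\
$A\times(B\succ C)$ & & & & & &\\ \hline
$V\succ A$ & & $n$ & $v$ & $1$ & $1$ & $\sigma^2$\\ \hline
$V\succ A\succ B$,\ \ $(V\succ A)\times B$ & & $n$ & $v$ & $b$ & $1$ & $\sigma^2$\\ \hline
$U\succ V\succ A$,\ \ $(U\times V)\succ A$ & & $n$ & $uv$ & $1$ & $1$ & $\sigma^2$\\
\hline\hline
$A\succ\rB$ & $A\times\rB$ & $b$ & $1$ & $1$ & $n$
 & $\sigma_{\alpha\beta}^2+\frac1n\sigma^2$\\ \hline
$V\succ A\succ\rB$ & $(V\succ A)\times\rB$ & $b$ & $v$ & $1$ & $n$
 & $\sigma_{\nu\alpha\beta}^2+\frac1n\sigma^2$\\ \hline
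$A\succ B\succ\rC$,\ \ $(A\times B)\succ\rC$ & $A\times(B\succ\rC)$
 & $c$ & $1$ & $b$ & $n$ & $\sigma_{\alpha\beta\gamma}^2+\frac1n\sigma^2$\\ \hline
 & $(A\succ B)\times\rC$ & $c$ & $1$ & $1$ & $bn$
 & $\sigma_{\alpha\gamma}^2+\frac1{bn}\sigma^2$\\ \hline
$A\succ\rB\succ C$,\ \ $(A\succ\rB)\times C$
 & $A\times\rB\times C$,\ \ $(A\times\rB)\succ C$,
 & $b$ & $1$ & $1$ & $cn$ & $\sigma_{\alpha\beta}^2+\frac1{cn}\sigma^2$\\
 & $A\times(\rB\succ C)$ & & & & &\\ \hline
$A\succ\rB\succ\rC$ & $(A\times\rB)\succ\rC$, & $b$ & $1$ & $1$ & $cn$
 & $\sigma_{\alpha\beta}^2+\frac1c\sigma_{\alpha\beta\gamma}^2+\frac1{cn}\sigma^2$\\
 & $A\times(\rB\succ\rC)$ & & & & &\\
\hline
\end{tabular}
\end{table}

\begin{example}
In $A\succ\rB\succ\rC$ we have $K=B$, $G=H=1$ and $L=cn$.
The active terms are $\{A,B\}$, $\{A,B,C\}$ and the error term,
with $L_\tau=1,c,cn$. Hence $\df_1=a-1$, $\df_2=a(b-1)$ and
$\lambda=bS/(\sigma_{\alpha\beta}^2+\frac1c\sigma_{\alpha\beta\gamma}^2+\frac1{cn}\sigma^2)$.
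\end{example}

\begin{remark}
\begin{parts}
\item
\citet{SKRR} take the noncentral $F$ form as known and read $\lambda$ from a table
of expected mean squares for the model at hand. Our proof yields both together.
The projection method is classical, see \citet{Tjur}.
So are rules for the variance components that enter a mean square,
see \citet{CT}, \citet{Oehlert} and \citet{Montgomery};
the word ``live'' is taken from the last.
The definition of $K$ formalizes the description of the pivot by the nearest random
factor in \citet[Remark~2.9(i)]{SKRR}.
\item
No factor $K$ exists in $A\times\rB\times\rC$ and $(A\succ\rB)\times\rC$.
These are the two models that \citet{SKRR} exclude from their theorems
for lack of an exact $F$-test.
\end{parts}
\end{remark}

\subsection{Least favorable case noncentrality parameter}

The effects $\alpha_{i(g)}$ form an array with one direction for each factor
in $\tau_A$. Let $m_1\le\dots\le m_r$ be its side lengths, let $\delta>0$ be its
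largest entry minus its smallest entry, and put
\begin{equation*}
\kappa=\prod_{j=2}^{r}\frac{m_j}{m_j-1}.
\end{equation*}
Let $\act$ be the sum of $\sigma_\tau^2$ over the active terms.

\begin{theorem}\label{thm:bound}
Suppose, as in \citet{SKRR}, that the effects of $A$ have mean zero in every
direction. Then $S\ge\kappa\delta^2/2$, and
\begin{equation*}
\lambda\ \ge\ \kappa\cdot\frac R2\cdot\frac{\delta^2}{\act}
\ \ge\ \kappa\cdot\frac R2\cdot\frac{\delta^2}{\sigma_y^2}.
\end{equation*}
These bounds are sharp.
\end{theorem}

See Appendix~\ref{sec:proofs} for the proof.

\begin{remark}
For $r=1,2,3$ the constant $\kappa\ge1$ equals $1$, $m/(m-1)$ with $m=\max(a,v)$,
and $m_2m_3/((m_2-1)(m_3-1))$, respectively.
This gives the three parts of Theorem~2.4 of \citet{SKRR}.
The bound on $S$ is due to \citet{Nagy} for vectors and to \citet{KS} for arrays.
We include a derivation to be self-contained, and claim no novelty for it.
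\end{remark}

\subsection{Minimal sample size}

Fix $a$ and the type~I risk $\alpha\in(0,1)$. A \emph{design} is a choice of real
parameters $\ge2$, and its power $P$ is computed from \eqref{eq:law}.
When designs are compared, $S$ may be a positive constant or the least favorable
value $\kappa\delta^2/2$. Likewise, $T$ may be given by \eqref{eq:RST} with fixed
variance components, or be replaced by one of the constants $\act$, $\sigma_y^2$.
So both the actual and the guaranteed power are covered.
In each case $S$ and $T$ do not depend on $p$, and
\begin{equation}\label{eq:mono}
\text{$S/G$ is nonincreasing and $LT$ is nondecreasing in each of the other parameters.}
\end{equation}
Indeed, $\kappa$ is nonincreasing in $u$ and $v$,
and $L$ and each $L/L_\tau$ are products of parameters.

\begin{theorem}\label{thm:pivot}
If the size is kept fixed by adjusting the pivot $p$, then the power is strictly
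decreasing in each other parameter. Moreover:
\begin{parts}
\item
Multiplying $p$ by $\rho>1$ raises the power, and it gives a higher power than
multiplying any other parameter by $\rho$.
\item
Among the designs of a given size, the power is maximal exactly when all parameters
other than $p$ equal $2$.
\item
For each $P_0<1$ there is a unique design of minimal size with $P\ge P_0$.
In this design all parameters other than $p$ equal $2$.
\end{parts}
\end{theorem}

See Appendix~\ref{sec:proofs} for the proof.

\begin{example}
For $\boldsymbol V\succ A$, part~(iii) is the conjecture of \citet[p.\,78]{Rasch}
that was settled by \citet{SKRR}. As in their Table~2, take $a=6$, $vn=12$,
$\delta=1$, $\sigma^2=1/4$ and the least favorable $S$:
\begin{equation*}
\begin{array}{l|rrrr}
(v,n) & (6,2) & (4,3) & (3,4) & (2,6)\\ \hline
\df_1 & 30 & 20 & 15 & 10\\
\df_1+\df_2 & 66 & 68 & 69 & 70\\
\lambda & 4.8 & 7.2 & 9.6 & 14.4
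\end{array}
\end{equation*}
As the pivot $n$ grows, $\lambda$ grows and the interval $[\df_1,\df_1+\df_2]$ expands.
These are the two facts that the proof uses.
\end{example}

\begin{remark}
\begin{parts}
\item
Part~(i) compares increases by the same factor, that is, at the same cost.
The informal wording in \citet[Theorem~2.7(i)]{SKRR} has to be read in this way.
For additive steps it would fail: in $A\times B$ with $(b,n)=(2,4)$,
adding $1$ to $b$ gives $\df_2=9a$ and $R=12$,
while adding $1$ to the pivot $n$ gives only $\df_2=8a$ and $R=10$.
\item
The original proof ranks the parameters, model by model, by their influence on
$\df_1$, $\df_2$ and $\lambda$. It then quotes the monotonicity of the power in each
of the three, using \citet[Theorems~5 and~6]{Ghosh} for the d.f.
Here the single formula \eqref{eq:size} replaces the ranking.
It also shows that the denominator gains at least as many d.f.\ as the numerator loses.
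Monotonicity in $\df_1$ at fixed $\df_2$ is therefore not needed,
and the weaker Lemma~\ref{lem:power}, which has a proof of a few lines, is enough.
\end{parts}
\end{remark}

\section{Real versus integer parameters}\label{sec:integer}

The comparisons in Theorem~\ref{thm:pivot} apply in particular between integer designs.
However, the optimal pivot $p_0$ in part~(iii) need not be an integer.
With $d$ parameters other than $p$, the theorem places the minimal integer size between
$2^dp_0$ and $2^d\lceil p_0\rceil$. This was observed in \citet[Section~4]{SKRR},
where an example shows that rounding up need not be optimal.

\section{Conclusions}

All the models considered share one formula for the d.f.\ and the noncentrality
parameter. By this formula, moving observations to the pivot expands the interval
$[\df_1,\df_1+\df_2]$ and does not lower $\lambda$.
Expanding the interval multiplies the underlying beta variable by an independent
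factor, and this raises the power.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

We recall the distributions involved \citep[Chapters~25, 29, 30]{JKB}.
For real $d>0$, the law $\chi^2(d,\lambda)$ is that of a central $\chi^2$ variable with
$d+2J$ d.f., where $J$ is Poisson with mean $\lambda/2$.
It is thus stochastically increasing in $\lambda$, and it tends to infinity in
probability as $\lambda\to\infty$. For integer $d$ it is the law of $\|X\|^2$,
where $X\sim\mathcal N(\mu,I_d)$ and $\|\mu\|^2=\lambda$.
The noncentral $F$-distribution is the law of $(X_1/\df_1)/(X_2/\df_2)$ for independent
$X_1\sim\chi^2(\df_1,\lambda)$ and $X_2\sim\chi^2(\df_2,0)$.
If $\lambda=0$, then $X_1/(X_1+X_2)\sim\operatorname{Beta}(\df_1/2,\df_2/2)$.

Write $P(s,t,\lambda)$ for the power of the $F$-test with type~I risk $\alpha$,
in the coordinates
\begin{equation*}
s=\df_1/2,\qquad t=(\df_1+\df_2)/2 .
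\end{equation*}

\begin{lemma}\label{lem:power}
Let $0<s'\le s<t\le t'$ with $(s,t)\ne(s',t')$, and let $0<\lambda\le\lambda'$.
Then $P(s,t,\lambda)<P(s',t',\lambda')$.
\end{lemma}

\begin{proof}
Since $X_1$ is stochastically increasing in $\lambda$, we may assume $\lambda'=\lambda$.
Let $Z\sim\operatorname{Beta}(s,t-s)$, and define $z$ by $\Prob(Z>z)=\alpha$.
The test rejects if $X_1/(X_1+X_2)>z$. Given $J=j$, this ratio is
$\operatorname{Beta}(s+j,t-s)$, whose density is proportional to $x^j$ times the density
of $Z$. Hence
\begin{equation}\label{eq:series}
P(s,t,\lambda)=\sum_{j\ge0}\Prob(J=j)\,\frac{\E[Z^j1_{Z>z}]}{\E[Z^j]} .
\end{equation}

Let $W$ be the product of a $\operatorname{Beta}(s',s-s')$ and a
$\operatorname{Beta}(t,t'-t)$ variable, independent of each other and of $Z$.
Here a beta variable with second parameter $0$ is the constant $1$.
Put $Z'=WZ$. With $(x)_j=x(x+1)\cdots(x+j-1)$,
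\begin{equation*}
\E[Z'^{\,j}]=\frac{(s')_j}{(s)_j}\cdot\frac{(s)_j}{(t)_j}\cdot\frac{(t)_j}{(t')_j}
=\frac{(s')_j}{(t')_j}.
\end{equation*}
Moments determine a law on $[0,1]$, so $Z'\sim\operatorname{Beta}(s',t'-s')$.
Define $z'$ by $\Prob(Z'>z')=\alpha$. For $j\ge1$ we have pointwise
\begin{equation}\label{eq:np}
(Z'^{\,j}-z'^{\,j})\,(1_{Z'>z'}-1_{Z>z})\ge0 ,
\end{equation}
with strict inequality on the event $\{Z>z,\ W<z'\}$, which has positive probability.
Take expectations. Both indicators have mean $\alpha$, so $z'^{\,j}$ drops out, and
\begin{equation*}
\frac{\E[Z'^{\,j}1_{Z'>z'}]}{\E[Z'^{\,j}]}
>\frac{\E[Z'^{\,j}1_{Z>z}]}{\E[Z'^{\,j}]}
=\frac{\E[W^j]\,\E[Z^j1_{Z>z}]}{\E[W^j]\,\E[Z^j]}
=\frac{\E[Z^j1_{Z>z}]}{\E[Z^j]} .
\end{equation*}
For $j=0$ both ends equal $\alpha$. Now apply \eqref{eq:series}.
\end{proof}

\begin{remark}
The statement of the lemma is contained in the known monotonicity of the power in the
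d.f., see \citet{Ghosh} and \citet{DGP}.
The ingredients of the proof are also classical.
Inequality \eqref{eq:np} is the Neyman--Pearson argument,
and for the product rule for beta variables see, for example,
\citet[formula~(3.10)]{Hashorva}.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:law}}]
Write the observations as $y_{gihkl}$, where the indices run over the level combinations
of $\cG,A,\cH,K,\cL$. Let $M_i,M_h,M_k,M_l$ be the operators that average over the
indicated index. They are commuting orthogonal projections.
The sums of squares in the numerator and the denominator of $F_A$ are
$\|Q_1y\|^2$ and $\|Q_2y\|^2$, where
\begin{equation*}
Q_1=(I-M_i)M_hM_kM_l,\qquad
Q_2=\begin{cases}
(I-M_k)M_l & \text{in the nested case,}\\
(I-M_i)(I-M_k)M_l & \text{in the crossed case.}
\end{cases}
\end{equation*}
These projections have ranks $G(a-1)$ and $GHa'(p-1)$, and $Q_1Q_2=0$.

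We apply them to the effect of a term $\tau\ne\tau_A$.
Note that if $A\in\tau$, then $\tau$ strictly contains $\tau_A$,
and so it has a live factor $X$ outside $\tau_A$:
take an innermost member of $\tau\setminus\tau_A$.
\begin{itemize}
\item
Let $K\notin\tau$. Then $I-M_k$ annihilates the effect, hence so does $Q_2$.
If $A\notin\tau$, then $Q_1$ annihilates it through $I-M_i$.
If $A\in\tau$, then $X$ is fixed, since a random $X$ would force $K\in\tau$.
As $Q_1$ averages over $X$, it annihilates the effect by \ref{M1}.
\item
Let $K\in\tau$ and $A\notin\tau$. Then we are in the crossed case,
and both projections annihilate the effect through $I-M_i$.
\item
Let $A,K\in\tau$. Then $\tau$ contains $\cG\cup\cH$, and none of these factors is live.
If $\tau$ is not active, it thus has a fixed live factor in $\cL$,
and $M_l$ annihilates the effect by \ref{M1}.
If $\tau$ is active, then $X$ is random and \ref{M2} applies.
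The only possible centering is over $A$. It occurs only in the crossed case,
where both projections contain $I-M_i$ anyway, so we may omit it.
The average over $l$ of the uncentered array has independent
$\mathcal N(0,\sigma_\tau^2/L_\tau)$ entries, indexed by $g,i,h,k$.
\end{itemize}
Therefore $Q_1y=Q_1\eta$ and $Q_2y=Q_2\eta$, where $\eta$ is constant in $l$ and has
independent entries
\begin{equation*}
\eta_{gihk}\sim\mathcal N(\alpha_{i(g)},T).
\end{equation*}
Drop the index $l$, which divides both sums of squares by $L$.
By \ref{M1} the mean of $\eta$ lies in the range of $Q_1$,
and its squared norm is $HpS=RS$.
In an orthonormal basis adapted to the two orthogonal ranges we see that
$\|Q_1\eta\|^2/T\sim\chi^2(\df_1,RS/T)$ and $\|Q_2\eta\|^2/T\sim\chi^2(\df_2,0)$,
and that they are independent.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bound}}]
Let $Q=\bigotimes_{j=1}^r\bigl(I-\frac1{m_j}\mathbf 1\mathbf 1^{\top}\bigr)$
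be the orthogonal projection that centers an array in every direction.
Its diagonal entries equal $q=\prod_j(1-1/m_j)$, and for positions $x\ne x'$,
\begin{equation*}
Q_{xx'}=q\prod_{j:\,x_j\ne x_j'}\frac{-1}{m_j-1}\ \ge\ -\frac{q}{m_1-1}.
\end{equation*}
With the unit arrays $e_x$, put $w=Q(e_x-e_{x'})$. Then
$\|w\|^2=2(q-Q_{xx'})\le 2qm_1/(m_1-1)=2/\kappa$.
Let $\theta=Q\theta$ be the array of effects, with its maximum at $x$ and its minimum
at $x'$. By Cauchy--Schwarz,
\begin{equation*}
\delta^2=\langle\theta,e_x-e_{x'}\rangle^2=\langle\theta,w\rangle^2\le 2S/\kappa .
\end{equation*}
The bounds on $\lambda$ follow, because $T\le\act\le\sigma_y^2$.

For sharpness let $x,x'$ differ only in the first coordinate.
Then $w_x-w_{x'}=\|w\|^2=2/\kappa$, so the multiples of $w$ attain the bound on $S$.
Also $T=\sigma_y^2$ if the smallest term containing $A$ and $K$ carries all the variance.
\end{proof}

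\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pivot}}]
Substituting $p=N/(GHL)$ in \eqref{eq:law} gives
\begin{equation}\label{eq:size}
\df_1=(a-1)G,\qquad
\df_1+\df_2=\frac{a'N}{L}-G\,(a'H-a+1),\qquad
\lambda=N\,\frac{S/G}{LT},
\end{equation}
where $a'H-a+1\ge0$. Keep $N$ fixed and lower a parameter other than $p$.
This lowers exactly one of $G,H,L$ and raises $p$.
If $G$ is lowered, then $\df_1$ decreases and $\df_1+\df_2$ does not.
If $H$ or $L$ is lowered, then $\df_1$ is unchanged and $\df_1+\df_2$ increases.
By \eqref{eq:mono}, $\lambda$ does not decrease.
So the power increases strictly, by Lemma~\ref{lem:power}.
This proves the first assertion and~(ii).

For (i), raising $p$ alone keeps $\df_1$ and raises $\df_2$ and $\lambda$,
so it raises the power by the lemma. Multiplying another parameter by $\rho$ instead
gives a design of the same size, whose power is lower by the first assertion.

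For (iii), let $f(p)$ be the power when all other parameters equal $2$.
It is continuous, by dominated convergence in \eqref{eq:series}.
By the lemma, $f(p)$ is at least the power with the same $\lambda$ and the d.f.\
belonging to $p=2$. Since $\lambda$ is proportional to $p$, we get $f(p)\to1$ as
$p\to\infty$. Hence there is a least $p_0\ge2$ with $f(p_0)\ge P_0$.
Take any design with $P\ge P_0$ in which some parameter other than the pivot exceeds $2$.
Lower all such parameters to $2$ at fixed size, and call the new pivot $p$.
Then $p>2$, and $f(p)>P_0$ by~(ii). By continuity $p>p_0$,
so the given design is strictly larger than the one belonging to $p_0$.
\end{proof}

\end{document}
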